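# The Minimax Redundancy of Zero-Delay Vector Quantization of Individual Sequences with a Fixed Codebook Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

An arbitrary sequence of $n$ vectors from a ball in $\mathbb R^k$, fixed in advance, is to be sent with zero delay over a noiseless channel that carries one of $M$ symbols per vector. The expected squared error of a randomized code is compared with that of the best $M$-point vector quantizer for the sequence. For every fixed $M\ge2$, we show that the minimax redundancy is $\min\{1,\,k/n+n^{-1/2}\}$, up to a factor $\exp(O(\sqrt{\log n\log\log n}))$ that does not depend on $k$. Up to this factor, the dimension costs no more than describing one codebook once. Earlier limited-delay schemes give $k/\sqrt n$, up to logarithms. Our scheme, which is not computationally efficient, hides descriptions of new codebooks in the indices of samples lying near cell boundaries.

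**Index Terms:** Lossy source coding, vector quantization, individual sequences, minimax redundancy, information embedding.

## 1 Introduction

Linder and Lugosi [1] showed that one zero-delay code can match the best scalar quantizer on every bounded sequence, with redundancy $O(n^{-1/5}\log n)$. They also pointed out what separates this problem from sequential prediction. Only the encoder sees the source, so whatever it learns must reach the decoder through a channel that is already fully used. Weissman and Merhav [2] improved the exponent to $1/3$ and treated general finite reference classes. György, Linder and Lugosi [3] proved a lower bound of order $n^{-1/2}$, and György and Neu [4] attained it up to logarithms.

For scalars a quantizer has a short description, so the decoder's ignorance is a mild handicap. For vectors in $\mathbb R^k$, announcing a codebook takes on the order of $k$ channel uses, and an individual sequence may favor a different codebook again and again. Applied to a net of $M$-point codebooks, the schemes of [2] and [4] have redundancies $k^{2/3}n^{-1/3}$ and $kn^{-1/2}$, up to logarithms. Neither bound is informative for $k\ge\sqrt n$. Even with no channel, exponential weighting over such a net gives about $\sqrt{k/n}$ (see [6]). In contrast, a quantizer can be learned from independent samples at the dimension-free rate $n^{-1/2}$ [5].

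We determine the minimax redundancy for fixed $M$ and all $k$ and $n$, up to a factor $n^{o(1)}$. It is $k/n+n^{-1/2}$, truncated at one. Constant sequences force the first term and memoryless scalar sources force the second. The content of the result is that no sequence is substantially worse than these two examples. At $k=\sqrt n$, where the bounds from [2] and [4] are trivial, the redundancy is $n^{-1/2+o(1)}$.

The proof rests on a trichotomy. Suppose that a codebook unknown to the decoder outperforms the one in use over some time interval. Then one of the following holds.

- Many samples lie near cell boundaries, and their indices can carry a message at a small cost in distortion.
- Some cell has a strong drift, and following it saves enough distortion to pay for a message.
- One correction with an $O(\log n)$-bit description, given the source, moves the codebook in use appreciably toward the better one.

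The last alternative cannot recur often. This yields small families of approximate codebooks, each able to carry a finer one to the decoder cheaply.

Several tools are borrowed. Signaling through positions known only to the encoder goes back to Shannon [7] and is used in steganography [8]. The corrections are steps of matching pursuit [9], and they are arranged in a chain as in [10]. To choose among codes we use perturbed leaders [11], a two-state rule for task systems [12], and exponentially small bets in the spirit of [13]. Small pools of experts also appear in [14]. The random escape words are adapted from [4].

Section 2 states the result and constructs the code. Section 3 removes the common randomization. Four lemmas are proved in the Appendix.

## 2 Problem Formulation and Results

Let $\mathbb B\subset\mathbb R^k$ be the closed ball of diameter one centered at the origin, and fix $M\ge2$. A randomized zero-delay code of rate $R=\log_2M$ consists of maps
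$$y_t=f_t(x^t,U)\in\{1,\dots,M\},\qquad \hat x_t=g_t(y^t,U)\in\mathbb B,$$
where $U$ is a random variable shared by the encoder and the decoder. The sequence $x_1,x_2,\ldots\in\mathbb B$ does not depend on $U$. For a codebook $Q=(c_1,\dots,c_M)\in\mathbb B^M$, put $d_t(Q)=\min_m\|x_t-c_m\|^2$. Define
$$\overline D_n(x^n)=\frac1n\sum_{t=1}^nE\|x_t-\hat x_t\|^2,\qquad D_n^*(x^n)=\min_Q\frac1n\sum_{t=1}^nd_t(Q).$$
The letters $c,C,C_0,C_1$ denote positive constants depending only on $M$.

**Theorem 1** *Let $M\ge2$ and $k\ge1$.*

*(a) There is a randomized zero-delay code of rate $\log_2M$ such that, for all $n\ge3$ and $x^n\in\mathbb B^n$,*
$$\overline D_n(x^n)-D_n^*(x^n)\le\Big(\frac kn+\frac1{\sqrt n}\Big)e^{C\sqrt{\ln n\ln\ln n}}.$$

*(b) For every randomized zero-delay code of this rate and every $n$,*
$$\sup_{x^n\in\mathbb B^n}\big(\overline D_n(x^n)-D_n^*(x^n)\big)\ge c\min\Big\{1,\ \frac kn+\frac1{\sqrt n}\Big\}.$$

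Part (a) is deduced from a statement with a known horizon.

**Proposition 1** *For every $n\ge3$ there is a randomized zero-delay code of length $n$ and rate $\log_2M$ such that, for all $t\le n$ and $x^t\in\mathbb B^t$,*
$$t\overline D_t(x^t)\le tD_t^*(x^t)+(k+\sqrt n)\,e^{C\sqrt{\ln n\ln\ln n}}.$$

**Proof of Theorem 1** For (a), apply Proposition 1 to consecutive segments of lengths $4,8,16,\dots$, as in [1]. The optimal distortions of the segments sum to at most $nD_n^*(x^n)$. There are $O(\ln n)$ segments, and this factor is absorbed in $C$.

For (b), first let all $x_t$ equal one point drawn uniformly from $\mathbb B$, so that $D_n^*=0$. Given $U$, the output $\hat x_t$ has at most $M^t$ possible values. Comparing volumes gives $\Pr\{\|x_t-\hat x_t\|\le1/4\}\le M^t2^{-k}$. Hence the expected distortion is at least $1/32$ at each time $t\le(k-1)/R$.

Next draw the $x_t$ independently and uniformly from $M+1$ points spaced $1/M$ apart on a diameter. The $M$ possible outputs at time $t$ are independent of $x_t$, and two of the points share a nearest output. So the expected distortion at each time is at least $D=1/(2M^2(M+1))$. The quantizer that merges the first two points attains $D$, as does the one that merges the last two. Their cumulative distortions differ by a nondegenerate symmetric random walk, so the smaller has expectation at most $nD-c\sqrt n$. The two examples together give (b). □

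**Proof of Proposition 1** We may assume that $k\le n$ and that $n$ exceeds a constant depending on $M$. For a sequence $v$ and a time interval $I$, write $v(I)=\sum_{t\in I}v_t$, and write $v[s,t]$ when $I=[s,t]$. A sequence is *causal* if its $t$th term is determined by $x^t$.

Let $\mathcal N\ni0$ be an $n^{-6}$-net of $\mathbb B$ with $\ln|\mathcal N|\le Ck\ln n$. From now on codebooks lie in $\mathcal N^M$. To *round* a point is to project it onto $\mathbb B$ and then take the nearest point of $\mathcal N$.

Set $F=\exp(C_0\sqrt{\ln n\ln\ln n})$, let $L$ be the least integer with $F^{2L}\ge k+\sqrt n$, and put
$$a_j=F^{2(L-j)+2}\quad(-1\le j\le L),\qquad K=F^4a_0 .$$
Thus $F^6(k+\sqrt n)\le K\le F^8(k+\sqrt n)$, and $a_j\ge F^4$ for $j<L$. Also put
$$H=\lceil\ln^2n\rceil,\qquad q=\lceil\log_2H\rceil,\qquad G=(L+2)q,\qquad\Gamma=(2C_1\ln n)^q,$$
where $C_1$ is the constant of Lemma 1 below. Since $L\le1+\ln n/\ln F$, we can choose $C_0$ so that
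$$8^G\,\Gamma\ln^4n\le\sqrt F.\tag{1}$$

### A hypothetical system

We first give the encoder two extra facilities. Both are implemented on the actual channel at the end of the proof.

*Packets.* After seeing $x_t$, the encoder may send any number of packets, which arrive before $\hat x_t$ is produced. A packet holds $O(\ln n)$ bits, enough for a codebook to fit in $k$ packets.

*Embeddings.* An embedding has a starting time $s$, a codebook $Q=(c_m)$ known to the decoder, a budget $a\ge1$, and a message $\omega\in\mathcal N^M$. Let $m(t)$ be the index of the codepoint nearest to $x_t$, with ties broken by index. Define
$$\mu_t^m=\Big|\,\|x_t-c_m\|^2-\min_{m'\ne m}\|x_t-c_{m'}\|^2\Big|,\qquad S_m[s,t]=\sum_{i\in[s,t]:\,m(i)=m}(x_i-c_m).$$
At time $t$, let $n_m$ count the $i\in[s,t]$ with $m(i)=m$, and let $N_{m,T}$ count those with $\mu_i^m\le T$. Consider the triples $(m,T,\nu)$ with $T,\nu\in\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}$, and let $J_0$ be their number. A triple is *open* as long as $\nu TN_{m,T}\le a$.

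At each time a common coin selects each triple with probability $\nu/J_0$, and none with the remaining probability. Let $\xi_t(\omega')$, $\omega'\in\mathcal N^M$, be independent common random signs. If the selected triple is open and $\mu_t^m\le T$, the encoder sends $m$ when $\xi_t(\omega)=1$, and the best index other than $m$ when $\xi_t(\omega)=-1$. In all other cases it sends $m(t)$. The decoder outputs the indicated codepoint. The total expected increase in distortion is at most $a$, because each triple contributes at most $a/J_0$.

The embedding *completes* at the first time at which some open triple satisfies
$$\nu N_{m,T}^2/(n_m+N_{m,T})\ge K,\tag{2}$$
where $0/0=0$. A packet then names this triple. In the hypothetical system, the decoder knows $\omega$ from the next time on.

Call $[s,t]$ *$(Q,a)$-quiet* if the embedding started at $s$ has not completed by time $t$, and if at each time $t'\in[s,t]$ we have $\|S_m[s,t']\|^2\le Kn_m$ for all $m$. This property involves neither the message nor the coins. Initial segments of a quiet interval are quiet.

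*Plans.* A plan is a coding procedure for this system with a given starting time. An elementary plan either runs an embedding or sends causally chosen indices of a codebook known to the decoder. Other plans start and stop subplans, at most two of which run at once, and announce such changes by packets. At each time a fresh common coin, whose bias the decoder knows, decides which subplan or known codebook gets the channel symbol and supplies $\hat x_t$. A subplan sends its packets whether or not it gets the symbol.

Starts, stops, biases and packets depend only on the source so far and on *control variables*. These are drawn independently by the encoder for each run of a plan. In particular, these decisions never depend on the common coins or signs.

A *loss of weight $\varepsilon\le1$* is a family of functions
$$h_t(\alpha)=\alpha+\sum_i\varepsilon_i(r^i_t-\alpha)_+,\qquad\varepsilon_i\ge0,\quad\sum_i\varepsilon_i=\varepsilon,$$
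with causal $r_t^i\in[0,1]$. On $[0,1]$ its values lie in $[0,2]$ and its slopes lie in $[1-\varepsilon,1]$. The *charge* of a plan at time $t$, for loss $h$ and price $P\ge1$, is
$$E\,h_t(\|x_t-\hat x_t\|^2)+P\cdot E(\text{number of packets sent at time }t).$$
Here $\hat x_t$ is the plan's output if it gets the symbol. Charges are causal and nonrandom, so the encoder may base decisions on them.

A causal sequence $v$ with $0\le v_t\le\beta$ is *$(h,P,\beta)$-attainable* if, for every $s$, some plan started at $s$ has total charge at most $v[s,t]+\beta$ on every interval $[s,t]$. We call $\beta$ the *slack*. All prices used below are at most $\sqrt F$ and all slacks are at most $n^2$. We assume these bounds in the lemmas.

In Lemmas 1 and 2 the decoder knows a reference codebook at each time, and $r_t$ is its distortion. We write $h^{+\varepsilon}_t(\alpha)=h_t(\alpha)+\varepsilon(r_t-\alpha)_+$ and assume that this loss has weight at most one.

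**Lemma 1** *Let $\varepsilon\beta\ge4P$, let $v^2$ be $(h^{+\varepsilon},8P,\beta)$-attainable, and put $\beta'=C_1\beta\ln n$.*

*(a) If $v^1$ is also $(h^{+\varepsilon},8P,\beta)$-attainable, there is an $(h,P,\beta')$-attainable $v$ with $v(I)\le\min_iv^i(I)+\beta'$ for every interval $I$.*

*(b) Suppose instead that $v^1_t\in[0,\beta]$ are the charges, for $h^{+\varepsilon}$ and $8P$, of one plan started at $s$. Then some plan runs that plan without interruption until a causally determined time $\sigma\le\infty$, with the following properties. Its charge on $[s,t]$, for $h$ and $P$, is at most $v^1[s,t]+1$ for $t\le\sigma$, and at most $v^1[s,t]-\beta$ for $t=\sigma$. If $v^2(I)<v^1(I)-\beta'$ for some $I\subset[s,t]$, then $\sigma\le t$.*

*In both parts, each running subplan gets the symbol with probability at least $1/8$.*

Apply part (a) along a binary tree of depth $q$, with $\varepsilon/q$ at each stage. Given at most $H$ sequences $v^i$ that are $(h^{+\varepsilon},8^qP,\beta)$-attainable, where $\varepsilon\beta\ge F/2$, we obtain a sequence $v$ such that
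$$v\text{ is }(h,P,\Gamma\beta)\text{-attainable},\qquad v(I)\le\min_iv^i(I)+\Gamma\beta\quad\text{for all }I.\tag{3}$$

The next lemma handles any number of sequences. Its slack does not depend on that number.

**Lemma 2** *Let $\mathcal F$ be finite, let $v^u$, $u\in\mathcal F$, be $(h^{+\varepsilon},8^qP,\beta)$-attainable, and let $\varepsilon\beta\ge F$. There is a sequence $v$, depending on independent perturbation variables, which for each value of these variables is $(h,P,F\beta)$-attainable and satisfies $v(I)\ge\min_uv^u(I)$ for all $I$. Moreover, for all $t$,*
$$Ev[1,t]\le\min_uv^u[1,t]+F\beta(1+\ln|\mathcal F|).$$

The encoder draws all perturbation variables in advance. They are treated as constants in the definitions of causality and charge.

The next lemma delivers a codebook cheaply, no later than the end of the quiet interval.

**Lemma 3** *Let $F^4\le a\le a_0$, let $h$ have weight at most $2/a$, and let $8^{q+1}P\le\sqrt F$. Suppose that the decoder knows $Q$. For every codebook $Q'$ and every $s$, there is a plan started at $s$ and a causally determined time $\sigma\le\infty$ after which the decoder knows $Q'$. For $s\le t\le\sigma$ with $t<s+Ka$, the interval $[s,t-1]$ is empty or $(Q,a)$-quiet, and the charge on $[s,t]$ is at most*
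$$\sum_{i=s}^th_i(d_i(Q))+2a.$$

The last lemma shows that little is lost on a quiet interval, unless a simple correction of $Q$ is available.

**Lemma 4** *Let $a\ge1$, let $I=[s,t]$ be $(Q,a)$-quiet, and put $\gamma=a/(200MK)$. Let $Q=(c_m)$, $Q^*=(c_m^*)$ and $e_m=c_m^*-c_m$. Suppose that, for every $m$ with $\|e_m\|>n^{-2}$,*
$$\langle e_m,z\rangle^2\le\gamma\|e_m\|^2\|z\|^2\tag{4}$$
*holds for $z=S_m[s,t]$ and for all $z=x_i-c_m$, $i\in I$. Then $\sum_{i\in I}(d_i(Q)-d_i(Q^*))\le a$.*

### Construction of the hypothetical scheme

For $1\le j<L$, a *program of level $j$* starts with the zero codebook and contains at most $CK\ln n/a_j$ instructions, at most one for each time. An instruction at time $t$ specifies an index $m$, a number $\theta\in n^{-6}\mathbb Z\cap[-1,1]$, and one of the expressions
$$z=x_t-c_m,\qquad z=S_m[s,t]\quad(s\le t),\tag{5}$$
to be evaluated with the current codebook. If $z\ne0$, it replaces $c_m$, from time $t+1$ on, by the rounding of $c_m+\theta z/\|z\|$.

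A new *period* of the program begins at time 1, just after each instruction, and at each multiple of $\lfloor Ka_j\rfloor$. Let $\mathcal F_j$ be the set of programs of level $j$. Let $\mathcal F_L=\mathcal N^M$ consist of the constant codebooks, each with a single period. Since $K^2\ge n$ and $K\ge ka_L$, for $1\le j\le L$ we have
$$\ln|\mathcal F_j|\le CK\ln^2n/a_j,\qquad\text{number of periods}\le CK\ln n/a_j.\tag{6}$$

Form the tree whose nodes at level $j$ are the tuples $w\in\mathcal F_1\times\dots\times\mathcal F_j$. A node has the codebooks $Q_t^w$ and the periods of its last entry. The root has the zero codebook and a single period. Put $r_t^w=d_t(Q_t^w)$. If $w_0,\dots,w_j=w$ is the path from the root to a node of level $j<L$, define
$$h_t^w(\alpha)=\alpha+\sum_{i=0}^ja_i^{-1}(r_t^{w_i}-\alpha)_+ .$$
This loss has weight at most $2/a_j$. For $1\le j<L$, an interval is *quiet for $w$* if it lies in one period of $w$ and is $(Q,a_j)$-quiet for the codebook $Q$ of that period.

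For a leaf $\ell$ with parent $p$, set $v_t^\ell=h_t^p(r_t^\ell)$, subject to the requirement
$$\sum_{t\in I}h_t^w(r_t^w)\le v^\ell(I)+2a_j\tag{7}$$
for every ancestor $w$ of level $1\le j<L$ and every $I$ quiet for $w$. From the first time at which the requirement would fail, set $v_t^\ell=2$ instead. Since $h^w\le2$ and quietness passes to initial segments, (7) then always holds.

Let $P_j=8^{qj}P_0$, where $P_0=O(\ln n)$ is fixed below. Working from the leaves upward, we assign to each node $u$ of level $j$ a sequence $v^u$ with two properties.

1. If the decoder knows $Q_t^u$, then $v^u$ is $(h^w,P_j,a_{j-1})$-attainable, where $w$ is the parent of $u$. For the root the loss is $h(\alpha)=\alpha$.
2. For every $I$, $v^u(I)$ is at least the minimum of $v^\ell(I)$ over the leaves $\ell$ under $u$.

The leaves have both properties. Let $w$ have level $j$, and suppose that its children have been treated. For each child $u$, put
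$$\tilde v_t^u=v_t^u+\tfrac12Fa_j\,\mathbf 1\{t\text{ begins a period of }u\text{ or of }w\}.$$
We claim that $\tilde v^u$ is $(h^w,P_{j+1},Fa_j)$-attainable when the decoder knows only $Q_t^w$.

Begin an *attempt* at the starting time, and begin a new one whenever a period of $u$ or $w$ begins. An attempt first delivers the current codebook of $u$ and then runs a plan attaining $v^u$.

If $j=0$, the codebook is delivered in $k$ packets, at a charge of at most $k\sqrt F\le a_0$. If $j\ge1$, it is delivered by Lemma 3 with $a=a_j$. By property 2, inequality (7) holds with $v^u$ in place of $v^\ell$. So on any initial segment of the delivery, the charge exceeds the sum of $v^u$ by at most $4a_j+2$.

The subsequent plan adds a slack of $a_j$, and announcing the changes takes $O(1)$ packets. Thus the excess over any initial segment of an attempt is at most $\frac12Fa_j$. The extra terms in $\tilde v^u$ pay for all attempts but the first, which proves the claim. Notice that the plan for $v^u$ is stopped before the codebook of $u$ changes.

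Now apply Lemma 2 to the sequences $\tilde v^u$, with reference $Q_t^w$, $\varepsilon=1/a_j$ and $\beta=Fa_j$, using new perturbation variables. The result is $v^w$. It has both properties, since $F\beta=a_{j-1}$.

The hypothetical scheme is the plan, started at time 1, that attains the sequence of the root. It never transmits the name of a node. The decoder learns only which kinds of subplan are running, their biases, and their codebooks.

### Analysis of distortion

Fix $t\le n$, and choose $Q^*\in\mathcal N^M$ with $\sum_{i\le t}d_i(Q^*)\le tD_t^*(x^t)+1$. For $1\le j<L$, put $\gamma_j=a_j/(200MK)\ge n^{-2}$ and define a program $u_j$ greedily. Whenever (4) fails, with $\gamma=\gamma_j$, for some $m$ with $\|e_m\|>n^{-2}$ and some $z$ in (5), the program makes one such correction, with $\theta$ nearest to $\langle e_m,z\rangle/\|z\|$.

An exact step would multiply $\|e_m\|$ by at most $1-\gamma_j/2$. Discretization and rounding add at most $2n^{-6}\le\gamma_j\|e_m\|/4$. So there are at most $M(1+8\ln n/\gamma_j)$ instructions, and $u_j\in\mathcal F_j$ for a suitable constant in the definition of a program.

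Consider the leaf $\ell=(u_1,\dots,u_{L-1},Q^*)$ and its ancestor $w$ of level $1\le j<L$. Put $\Delta_i=r_i^w-d_i(Q^*)$. At a time $i$ with no instruction of $u_j$,
$$\Delta_i\le\max_m\big(2\langle e_m,x_i-c_m\rangle-\|e_m\|^2\big)\le2\gamma_j.\tag{8}$$

Let $I$ be quiet for $w$. Only its last time can carry an instruction, so Lemma 4 gives $\Delta(I)\le a_j+1$. Since $|I|\le Ka_j$, (8) gives $\sum_{i\in I}(\Delta_i)_+\le2\gamma_jKa_j+1$. Let $\varepsilon\le2/a_j$ be the weight of $h^w$. Then
$$\sum_{i\in I}\big(h_i^w(r_i^w)-h_i^w(d_i(Q^*))\big)\le(1-\varepsilon)\Delta(I)+\varepsilon\sum_{i\in I}(\Delta_i)_+\le2a_j.$$
The loss of the parent of $\ell$ is at least $h^w$. Hence requirement (7) never fails for $\ell$. By (6) and (8),
$$v^\ell[1,t]\le\sum_{i\le t}d_i(Q^*)+\frac n{a_0}+\sum_{j=1}^{L-1}\frac{2\gamma_jn+CK\ln n/a_j}{a_j}\le tD_t^*(x^t)+3LK.$$

Now follow the path from $\ell$ to the root. By Lemma 2 and (6), passing from level $j+1$ to level $j$ increases the expected sum by at most
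$$Fa_j\frac{CK\ln n}{a_{j+1}}+a_{j-1}\big(1+\ln|\mathcal F_{j+1}|\big)\le CF^4K\ln^2n.$$
The slack of the root is $a_{-1}\le K$. Therefore the hypothetical scheme satisfies
$$E\Big[\sum_{i\le t}\|x_i-\hat x_i\|^2+P_0\cdot(\text{packets up to time }t)\Big]\le tD_t^*(x^t)+F^5K.\tag{9}$$

### Construction of the sequential scheme

It remains to implement packets and embeddings. Applications of Lemma 1 are nested at most $G$ deep, and every other composite plan runs one subplan at a time. So at most $2^G$ embeddings run at once, and each gets the symbol with probability at least $8^{-G}$ at every time of its run.

Give each packet a time stamp and the address of its plan among those running. This takes $O(\ln n)$ bits. Put the packets in a queue. While the queue is nonempty, the channel carries packets instead of indices, and the time is called *busy*. The encoder goes on running the plans regardless.

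For each time $t$, the common randomness supplies an independent uniform word of $\lceil3\log_2n\rceil$ channel symbols. A packet whose transmission begins at $t$ is preceded by this word, which is how the decoder recognizes it. A packet then occupies $\kappa=O(\ln n)$ channel uses. We set $P_0=2\kappa$.

Suppose that an embedding completes with the triple $(m,T,\nu)$. Call the $N=N_{m,T}$ times with $\mu_i^m\le T$ *usable*. If more than half of them were busy, the encoder *repairs* the embedding by sending its message in $k$ packets.

Let $B$ be the number of busy times up to $t$. By (2), $N\ge K$, so there are at most $2^{G+1}B/K$ repairs up to $t$. They occupy at most $\kappa k2^{G+1}B/K\le B/2$ channel uses. Hence
$$B\le P_0\cdot(\text{packets of the hypothetical scheme up to time }t).\tag{10}$$

If there is no repair, the decoder chooses the $\omega'$ that maximizes
$$\sum_i\xi_i(\omega')\,\mathbf 1\{y_i=m\}.$$
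The sum is over the non-busy times at which this embedding got the symbol and this triple was selected.

Condition on all perturbation and control variables. This fixes the busy times and the biases, so the terms belonging to different times are independent. At most $n_m+N$ of them can be nonzero, each with probability at most $\nu$. The variance is thus at most $\nu(n_m+N)$.

For a wrong message the mean is zero. For the true message, each non-busy usable time contributes at least $8^{-G}\nu/(2J_0)\ge\nu/(2F)$ to the mean, by (1), and other times contribute zero. So its mean is at least $2\lambda$, where $\lambda=\nu N/(8F)$. By Bernstein's inequality and (2), a given sum deviates from its mean by $\lambda$ or more with probability at most
$$2\exp\Big(-\frac{\lambda^2}{3\nu(n_m+N)}\Big)\le2\exp\Big(-\frac K{192F^2}\Big)\le2e^{-F^4k/192}.$$
There are at most $n2^G$ embeddings and $e^{Ck\ln n}$ messages. So all embeddings are decoded correctly with probability at least $1-1/n$.

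If no packet begins at time $t$, the word for time $t$ is independent of the transmitted symbols. Thus a false recognition occurs with probability at most $n^{-2}$.

Suppose that neither kind of error occurs. Then at each non-busy time the decoder has received every packet sent so far and knows the message of every embedding completed earlier. It therefore produces the output of the hypothetical scheme. A busy time costs at most 1. By (9) and (10),
$$t\overline D_t(x^t)\le tD_t^*(x^t)+F^5K+2\le tD_t^*(x^t)+F^{14}(k+\sqrt n).\qquad\square$$

## 3 Remarks on Common Randomization

The construction uses many shared random variables. As in the scalar case [2], private randomization at the encoder is enough.

**Corollary 1** *Theorem 1(a) holds for a code with a randomized encoder and a deterministic decoder.*

**Proof** It suffices to treat Proposition 1 with $k\le n$ and $n$ large. We use Newman's sampling argument [15]. Rounding the inputs to $\mathcal N$ changes cumulative distortions by at most 1, and leaves at most $\exp(Cn^2\ln n)$ input sequences of length at most $n$.

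Draw $n^5$ independent values of $U$. For a fixed input, Hoeffding's inequality shows that the cumulative distortion averaged over these values exceeds its expectation by more than 1 with probability at most $e^{-2n^3}$. So one list of values works for all inputs. The encoder picks a member of the list at random, names it in the first $O(\ln n)$ channel uses, and applies the code to the rest of the sequence. □

Two restrictions should be kept in mind. The source may not react to the randomization, and the constants depend on $M$ in a way we have not optimized. We do not know whether the subpolynomial factor in Theorem 1(a) can be removed.

## Appendix

### Proof of Lemma 1

*Preparation.* Restart each attaining plan whenever its charge since the last start has fallen $\beta$ or more below the corresponding sum of $v^i$. A restart costs $8P\le2\beta$. The excess since the last start then never exceeds $3\beta$, and it is greater than $-\beta$ except just before a restart. Hence the charge on *every* interval $I$ is at most $v^i(I)+4\beta$. Rename $4\beta$ as $\beta$. The single plan in part (b) needs no restarts.

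Let $z_t$ be the charge of one of these plans for $h$ and $8P$, and let $\bar r_t=h_t(r_t)$. Modify the plan by giving the symbol to the reference codebook with probability $\varepsilon/2$. Its charge for $h$ and $4P$ is then at most
$$\chi_t=(1-\varepsilon/2)z_t+(\varepsilon/2)\bar r_t .$$
Put $\psi_t=\chi_t+(\varepsilon/2)|\chi_t-\bar r_t|$. Then $\psi_t\le z_t+\varepsilon(\bar r_t-z_t)_+$. Since $h_t$ is nondecreasing and 1-Lipschitz, Jensen's inequality bounds this by the original charge for $h^{+\varepsilon}$ and $8P$. Thus
$$\psi(I)\le v^i(I)+\beta\quad\text{for all }I.\tag{11}$$
All subplans below are modified in this way.

*Duels.* A duel runs two plans, with sequences $\chi,\psi$ and $\chi',\psi'$. Starting from zero, let $X_t$ be $X_{t-1}+\chi_t-\chi_t'$ clipped to $[-\beta,\beta]$. Draw one control variable $Y$ uniformly from $[-\beta,\beta]$. The second plan gets the symbol with probability $3/4$ if $X_t>Y$, and with probability $1/4$ otherwise. On average this probability is $p_t=\frac12+X_t/(4\beta)$. We have
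$$(\tfrac34-p_t)(\chi_t-\chi'_t)\le\frac{(\beta-X_t)(X_t-X_{t-1})}{4\beta}\le\frac{(\beta-X_{t-1})^2-(\beta-X_t)^2}{8\beta}.$$
The right side sums to at most $\beta/2$ over any interval. By symmetry, the sum has the same bound with $\frac14$ in place of $\frac34$.

A change of bias takes one packet and has probability at most $|\chi_t-\chi_t'|/(2\beta)$. Its expected price is at most $(\varepsilon/8)(|\chi_t-\bar r_t|+|\chi'_t-\bar r_t|)$. Starting and ending the duel cost $2P\le\beta/2$. The packets of the two plans are covered, because each plan has probability at least $1/4$ and $\chi,\chi'$ price packets at $4P$. So on any interval $I$ within the duel, the charge for $h$ and $P$ is at most
$$(1-p)\psi(I)+p\,\psi'(I)+\beta\qquad\text{for both }p=\tfrac14\text{ and }p=\tfrac34.\tag{12}$$

*Steps.* Let $b=100\beta$, and place a marker at zero. A *step* ends when $v^2[s,t]-v^1[s,t]$ is at distance at least $b$ from the marker. The marker then moves by $b$ toward it, and the next step begins. The sequence with the smaller sum over a step *wins* that step.

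At the end of a step, the difference is within $\beta$ of the new marker. So $|v^2(I)-v^1(I)|$ lies in $[99\beta,102\beta]$ when $I$ is a whole step. It is at most $102\beta$ on an initial segment of a step, and at most $201\beta$ on any part of a step.

*The combined plan.* One of the two sequences is the *incumbent*, and its plan runs continuously during its tenure. It has a *lead* $l\in\{0,\dots,J\}$, where $J=\lceil\log_2(100\beta n)\rceil$. Initially the incumbent is $v^1$ and $l=J$.

At the start of each step, with probability $2^{-l}$, we start a plan for the other sequence and hold a duel for the length of the step. The lead is updated whether or not a duel was held:

- If the incumbent wins the step, $l$ becomes $\min\{l+1,J\}$.
- If it loses and $l\ge1$, then $l$ decreases by one.
- If it loses and $l=0$, there is a *handover*. The other sequence becomes the incumbent, with lead 0 and a newly started plan. The packet ending the duel announces this.

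During a tenure of $v^i$, with $\psi$ belonging to the incumbent's plan, define $\delta_t=(\delta_{t-1}+\psi_t-v^i_t)_+$, starting from zero. By (11), $0\le\delta_t\le\beta$. Hence $\bar\psi_t=v_t^i+\delta_t-\delta_{t-1}$ satisfies $\bar\psi_t\ge\psi_t$ and $|\bar\psi(I)-v^i(I)|\le\beta$.

Let $\eta_t$ be the charge of the combined plan minus $\bar\psi_t$, and let $v^{i'}$ be the other sequence. For $I$ within one step, (11) and (12) give
$$\eta(I)\le2^{-l}\big(p\,(v^{i'}(I)-v^i(I))+3\beta\big),\qquad p\in\{\tfrac14,\tfrac34\}.$$
Thus $\eta(I)\le30\beta2^{-l}$ on every initial segment of a step, including the whole step. On a whole step lost by the incumbent, $\eta(I)\le-70\beta2^{-l}$. With $\Phi(l)=60\beta2^{-l}$, every whole step $I$ therefore satisfies
$$\eta(I)+\Phi(l_{\rm new})-\Phi(l)\le30\beta2^{-J}-70\beta\,\mathbf 1\{\text{handover}\}.\tag{13}$$

On any interval within a tenure, the incumbent's losses outnumber its wins by at most $J+1$. Hence
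$$v^i(I)-v^{i'}(I)\le(J+3)b.\tag{14}$$
On a whole tenure between two handovers, they outnumber its wins by at most one, and the bound improves to $102\beta$.

*Part (b).* Let $\sigma$ be the time of the first handover. Until then $\bar\psi=v^1$. By (13) and the bound for initial segments,
$$\eta[s,t]\le\Phi(J)+30\beta n2^{-J}\le1\quad(t\le\sigma),\qquad\eta[s,\sigma]\le1-130\beta.$$
The last assertion of (b) follows from (14).

*Part (a).* Fix $i$ and an interval $I$ that contains $N$ whole steps ending in handovers. By (13), $\eta(I)\le-70\beta N+O(\beta)$. At most $N+2$ tenures meet $I$, so replacing $\bar\psi$ by the incumbent's sequence costs at most $(N+2)\beta$.

Next replace the incumbent's sequence by $v^i$. This costs at most $102\beta$ for each of at most $(N+1)/2$ tenures lying between handovers, and at most $(J+3)b$ for each of at most two others. Since $-70+1+51<0$, the charge on $I$ is at most $v^i(I)+\beta'$, for a suitable $C_1$.

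Finally, let $W_t$ be the minimum, over sequences $(i_1,\dots,i_t)\in\{1,2\}^t$, of $\sum_{\tau\le t}v_\tau^{i_\tau}$ plus $\beta'$ times the number of changes of index. Put $W_0=0$ and $v_t=W_t-W_{t-1}$. Then $0\le v_t\le\beta$ and $v(I)\le v^i(I)+\beta'$.

A minimizer for $W_t$ divides $[s,t]$ into intervals $I_1,\dots,I_N$, with indices $i(1),\dots,i(N)$, such that $\sum_jv^{i(j)}(I_j)+(N-1)\beta'\le v[s,t]$. Summing the bound on the charge over these intervals gives at most $v[s,t]+\beta'$. □

### Proof of Lemma 2

Let $B=F\beta/3$, and let $Z_u$ be independent standard exponential variables. The *score* of $u$ at time $t$ is $v^u[1,t]-BZ_u$. Let $W_t$ be the least score. Call $u$ *eligible* at $t$ if its score is at most $W_t+B$. An *overflow* occurs when more than $H$ elements are eligible.

Set $v_t=W_t-W_{t-1}$ before the first overflow, and $v_t=\beta$ from then on. Clearly $0\le v_t\le\beta$. If $u$ has the least score at $t$, then $W_t-W_s\ge v^u[s+1,t]$. Together with $v_t^u\le\beta$, this gives $v(I)\ge\min_uv^u(I)$.

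To bound the probability of overflow at $t$, condition on which $H$ elements have the least scores and on the variables $Z_u$ of the others. Overflow requires all $H$ scores to lie within $B$ of the next one. By the memoryless property, this has probability at most $(1-e^{-1})^H$. Since $E\max_uZ_u\le1+\ln|\mathcal F|$,
$$Ev[1,t]\le\min_uv^u[1,t]+B(1+\ln|\mathcal F|)+n^2\beta(1-e^{-1})^H .$$
The last term is at most 1, which gives the stated bound.

It remains to prove attainability. Before the first overflow, assign each maximal run of eligibility, as it begins, to a free one of $H$ slots. The sequence of a slot equals $v_t^u$ while $u$ occupies it, and equals 2 while it is empty. Add $2\beta$ to it whenever its content changes. This sequence is $(h^{+\varepsilon},8^qP,3\beta)$-attainable: start a new plan at each change, and use the reference codebook when the slot is empty.

By (3) and (1), there is an $(h,P,B)$-attainable $v^*$ such that
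$$v^*(I)\le v^u(I)+2\beta+3\Gamma\beta\le v^u(I)+B$$
whenever $u$ is eligible throughout $I$.

Let $s<t$ precede the first overflow, and let $u$ have the least score at $t$. If $u$ is eligible throughout $[s+1,t]$, then $v^*[s+1,t]\le W_t-W_s+B$. Otherwise, let $s'\in[s+1,t-1]$ be the last time before $t$ at which it is not eligible. Then $v^u[s'+1,t]<W_t-W_{s'}-B$, so
$$v^*[s'+1,t]\le W_t-W_{s'}.$$
Repeating the argument with $s'$ in place of $t$ gives $v^*[s+1,t]\le v[s+1,t]+B$ in all cases.

So we run the plan for $v^*$ until the first overflow and use the reference codebook afterward. The slack is at most $2B+P\le F\beta$. □

### Proof of Lemma 3

Use $Q$ as the reference, and put $\bar r_t=h_t(d_t(Q))$. Let $v^1$ be the charge sequence, for $h^{+1/(2a)}$, of the embedding of $Q'$ with budget $a$, without its final packet. Its distortion is never below $d_t(Q)$, so
$$v_t^1\ge\bar r_t,\qquad v^1[s,t]\le\bar r[s,t]+a.$$

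Let $\Lambda=\lfloor\log_2n\rfloor+1$. For each $m$ and each $0\le l<\Lambda$, divide the vectors $x_t-c_m$ with $t\ge s$ and $m(t)=m$ into consecutive blocks of size $\tau=2^l$.

The *bet* $(m,l)$ is the following plan. It always sends the index $m(t)$, and it starts with the codebook $Q$. Just after a block with sum $S$ ends, it sends in $k$ packets the codebook obtained from $Q$ by replacing $c_m$ with the rounding of $c_m+S/(\tau\Lambda)$. By convexity, the latter point lies in $\mathbb B$.

Let $\beta=Fa_0=K/F^3$. The charge sequence of a bet, for $h^{+1/a}$ and price $8^{q+1}P$, is attainable with slack $\beta$, because a later start needs only $k$ extra packets. There are $M\Lambda\le H$ bets, and (3) with $\varepsilon=1/(2a)$ combines them into a sequence $v^2$.

Apply Lemma 1(b) to $v^1$ and $v^2$, with $\varepsilon=1/(2a)$ and slack $\Gamma\beta$. Stop when the embedding completes or at the time given by that lemma, whichever is first, and call this time $\sigma$. In the second case, send $Q'$ in $k$ packets. Their price is covered by the saving $\Gamma\beta$. Hence the charge on $[s,t]$, for $t\le\sigma$, is at most $\bar r[s,t]+a+1+O(P)\le\bar r[s,t]+2a$.

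It remains to show that $\sigma\le t$ if $\|S_m[s,t]\|^2>Kn_m$ and $t<s+Ka$. For a block of size $2^l$ and sum $S$, put $V=\|S\|^2/2^l$. Call the block *large* if $V>(l+1)K/(12\Lambda)$.

The first $n_m$ vectors form a union of blocks of distinct sizes, and the square roots of these sizes sum to at most $(2+\sqrt2)\sqrt{n_m}$. So one of these blocks has $V>K/12$ and is large. Blocks of size one are not large.

Take a smallest large block completed by time $t$. Let its halves have size $\tau\le Ka$, sums $S',S''$ and values $V',V''$. Neither half is large, so
$$\frac{\langle S',S''\rangle}\tau=V-\frac{V'+V''}2\ge\frac K{12\Lambda},\qquad V'\le\frac K{12}.$$

Let $I$ run from just after the end of the first half to the end of the second. On $I$, shifting $c_m$ by $S'/(\tau\Lambda)$ lowers the total distortion by
$$\frac{2\langle S',S''\rangle}{\tau\Lambda}-\frac{V'}{\Lambda^2}\ge\frac K{12\Lambda^2}.$$
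The positive parts of the individual decreases sum to at most $2\|S'\|\le K\sqrt a$. The loss $h^{+1/a}$ has weight at most $3/a$, rounding costs at most 1, and the packets cost at most $\beta$. Therefore
$$v^2(I)\le v^1(I)-\frac K{12\Lambda^2}+\frac{3K}{\sqrt a}+1+\beta+\Gamma\beta<v^1(I)-C_1\Gamma\beta\ln n.$$
The last inequality uses $\sqrt a\ge F^2$, $\beta=K/F^3$ and (1). Lemma 1(b) now gives $\sigma\le t$. □

### Proof of Lemma 4

Let $m^*(i)$ be the nearest index to $x_i$ under $Q^*$. Let $\mathcal D_m$ be the set of $i\in I$ for which exactly one of $m(i)$ and $m^*(i)$ equals $m$. When the two indices differ,
$$\|x_i-c_{m^*(i)}\|^2-\|x_i-c_{m(i)}\|^2\ge\max\{\mu_i^{m(i)},\mu_i^{m^*(i)}\}.$$
Hence $\sum_{i\in I}(d_i(Q)-d_i(Q^*))\le\sum_m\Psi_m$, where
$$\Psi_m=\sum_{i\in I:\,m^*(i)=m}\big(2\langle e_m,x_i-c_m\rangle-\|e_m\|^2\big)-\frac12\sum_{i\in\mathcal D_m}\mu_i^m .$$

We show that $\Psi_m\le a/M$. If $\|e_m\|\le n^{-2}$, then $\Psi_m\le2/n\le a/M$. We may therefore assume (4), and also that the first sum has $n^*\ge1$ terms. Write
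$$N=|\mathcal D_m|,\qquad\mu=\sum_{i\in\mathcal D_m}\mu_i^m,\qquad\varphi(x)=\frac{x^2}{n_m+x}.$$

The sum of the $x_i-c_m$ over $m^*(i)=m$ differs from $S_m[s,t]$ by $N$ signed terms $x_i-c_m$. By (4) and quietness, its inner product with $e_m$ is at most $\sqrt\gamma\,\|e_m\|A$, where
$$A=\min\{n^*,\ \sqrt{Kn_m}+N\}.$$
Maximizing over $\|e_m\|$ gives $\Psi_m\le\gamma A^2/n^*-\mu/2$.

If $n^*\ge(n_m+N)/3$, then $A^2/n^*\le6K+6\varphi(N)$. Otherwise, $n^*\ge n_m-N$ forces $n_m<2N$, and then $A^2/n^*\le n^*<N\le3\varphi(N)$. In both cases,
$$\Psi_m\le6\gamma K+6\gamma\varphi(N)-\mu/2.\tag{15}$$

Suppose that $N>0$. Let $T$ be the least permitted threshold with $T\ge\min\{1,2\mu/N\}$. Then $N'=N_{m,T}\ge N/2$ by Markov's inequality, and $NT\le\max\{4\mu,1\}$.

Let $\nu$ be the largest permitted value with $\nu TN'\le a$. It exists because the smallest permitted value is at most $1/n$. The triple $(m,T,\nu)$ is open and the embedding has not completed, so
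$$\varphi(N')<K/\nu\le K\max\{1,2TN'/a\}.$$
Since $\varphi(x)/x$ is nondecreasing,
$$\varphi(N)\le4\varphi(N/2)\le2N\varphi(N')/N'\le4K\max\{1,NT/a\}\le4K+16K\mu/a.$$
The final bound also holds when $N=0$. Substituting it in (15), with $\gamma=a/(200MK)$, gives
$$\Psi_m\le30\gamma K+\big(96\gamma K/a-\tfrac12\big)\mu\le a/M.\qquad\square$$
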